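# Universality of $G$-Invariant Shallow Neural Networks for Infinite Discrete Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When a target function is invariant under a finite group $G$, a shallow ReLU network can be made exactly invariant without losing universality, since any network can be averaged over $G$. However, the symmetry groups of crystals, helices, and hyperbolic tilings are infinite, and no such average is available. For which discrete groups $G$ are the $G$-invariant shallow neural networks ($G$-SNNs) still universal? We answer this question for all discrete groups of Euclidean isometries and all cocompact discrete groups of hyperbolic isometries. In Euclidean space, $G$-SNNs are universal if and only if the point group of $G$ is finite. In the hyperbolic plane they are always universal, and in hyperbolic space of dimension at least three they never are. In the latter case they even form a finite-dimensional space, unless $G$ is arithmetic of simplest type. For congruence groups of that type, we prove a second theorem: although the $G$-SNNs form an infinite-dimensional space, all of them are orthogonal to a common density-one set of Laplace eigenfunctions. Finally, we observe that a second hidden layer restores universality for every discrete group.

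## 1 Introduction

When a model is constrained to respect a symmetry exactly, one hopes that it can still approximate every target with that symmetry. For a finite group $G$ and a single hidden layer this is true, as one may approximate the target first and average afterwards (Yarotsky, 2018; Ravanbakhsh, 2020). Agrawal and Ostrowski (2022) went further and classified all $G$-invariant shallow ReLU networks ($G$-SNNs) for finite orthogonal $G$. They showed that $G$ acts on the hidden neurons by signed permutations, and that the sign flips must be compensated by a linear term.

Finiteness plays two roles in that classification. First, every neuron has a finite orbit. Second, the equation for the linear term is a coboundary equation, which is always solvable for a finite group. Both facts fail for infinite discrete groups. The orbit of a neuron may accumulate, in which case no invariant network can contain it, and the remaining orbits may carry a cohomological obstruction. This raises the question: For which discrete groups do enough $G$-SNNs survive to approximate every invariant function?

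Our main result is Thm. 3, which answers this question for all discrete Euclidean groups and all cocompact hyperbolic groups. In the Euclidean case, the answer depends only on whether $G$ has finitely many linear parts. In the hyperbolic case, it depends only on the dimension, but the extent of the failure depends on whether $G$ comes from an integral quadratic form. We also prove Thm. 4, which explains the failure for such groups: their networks satisfy linear identities relating points in different orbits. None of the negative results assumes a bound on the width or the weights, or a particular weight-sharing scheme.

The closest work is that of Agrawal and Ostrowski (2022), whose canonical parameterization we extend. Later work treats deep networks (Agrawal and Ostrowski, 2023; Shahverdi et al., 2026) and approximation rates (Siegel et al., 2026). Pacini et al. (2025) show that shallow invariant networks with a *prescribed* hidden representation of a finite group can fail to be universal, whereas our obstructions apply to all shallow invariant networks at once. Universal models for crystallographic groups can be built by first applying a nonlinear invariant map to the input (Adams and Orbanz, 2023; see also Aslan et al., 2022), but the resulting functions are not shallow networks. To our knowledge, our question has not been considered before.

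Several ingredients come from geometry and number theory. In hyperbolic space, our cohomological obstruction is the bending cocycle (Johnson and Millson, 1987; Mess, 2007), and functions bent along geodesic hyperplanes appear as support functions in Fillastre and Veronelli (2013) and Barbot and Fillastre (2018). Our proof for the hyperbolic plane follows Guillemin and Kazhdan (1980) in using Livšic's theorem, and it uses the correlation operator studied by Guillarmou (2017). Finite-dimensionality is an application of the arithmeticity theorem of Bader et al. (2021) and Margulis and Mohammadi (2022). Theorem 4 is motivated by the known principle that periods over orthogonal subgroups detect theta lifts (Rudnick and Sarnak, 1994; Bergeron et al., 2011), although its proof does not use that theory.

In Sec. 2 we define $G$-SNNs for discrete groups and describe them cohomologically. We state the two theorems in Sec. 3 and illustrate them in Sec. 4. We discuss depth and biases in Sec. 5 and conclude in Sec. 6. All proofs are in the supplementary material.

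## 2 $G$-SNNs for discrete groups

### 2.1 Preliminaries

Let $X$ be Euclidean space or hyperbolic space:
$$\mathbb E^m=\{x\in\mathbb R^{m+1}:x_0=1\},\qquad \mathbb H^m=\{x\in\mathbb R^{m+1}:-x_0^2+x_1^2+\dots+x_m^2=-1,\ x_0>0\}.$$
In both cases the isometries of $X$ are linear maps of $\mathbb R^{m+1}$. Let $L$ be the space of restrictions to $X$ of linear functionals. A *finite network* is a function
$$\sum_{i=1}^n a_i\operatorname{ReLU}(\ell_i),\qquad a_i\in\mathbb R,\ \ell_i\in L. \tag{1}$$
On $\mathbb E^m$ this is the usual shallow network, with the coefficients of $x_0$ as biases. Every $\ell\in L$ is a finite network, since $\ell=\operatorname{ReLU}(\ell)-\operatorname{ReLU}(-\ell)$.

A nonconstant periodic function on the line cannot be a finite network, so we impose finiteness locally. A *shallow neural network* (SNN) is a function on $X$ that agrees with a finite network in a neighborhood of each point.

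Throughout, $G$ is a discrete group of isometries of $X$, and $\mathrm{SNN}(G)$ is the vector space of $G$-invariant SNNs. We call $\mathrm{SNN}(G)$ *universal* if it is dense in the continuous $G$-invariant functions under uniform convergence on compact sets. The group $G$ is *cocompact* if $G\backslash X$ is compact.

### 2.2 Canonical parameterization

A *wall* is a totally geodesic hyperplane $W\subset X$, or equivalently the zero set of some $\ell_W\in L$ that changes sign. We normalize $\ell_W$ to have unit gradient along $W$ and to satisfy $\ell_W(o)\le0$ at a fixed base point $o$.

A *kink function* is a real function $a$ on the set of walls such that each compact set meets only finitely many walls with $a(W)\ne0$. It defines the SNN
$$f_a=\sum_W a(W)\operatorname{ReLU}(\ell_W).$$
On a ball centered at $o$, only the walls meeting that ball contribute.

**Lemma 1.** *Every SNN $f$ has a unique expression $f=f_a+c$ with $a$ a kink function and $c\in L$. For any isometry $g$, the kink function of $f\circ g$ is $W\mapsto a(gW)$.*

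An SNN is thus a finite network on every bounded set. In particular, suppose $G$ is cocompact and $B$ is an open ball whose translates cover $X$. Then $G$-SNNs are the same as finite networks on $B$ that satisfy $f(gx)=f(x)$ whenever $x,gx\in B$. No infinite network is needed to state our question for these groups.

### 2.3 Group cohomology

Call a wall *closed* if its $G$-orbit is locally finite. Let $A(G)$ be the space of $G$-invariant kink functions; these are supported on closed walls. For $a\in A(G)$, Lemma 1 shows that $g\mapsto f_a\circ g^{-1}-f_a$ is a cocycle with values in $L$. Let $\beta(a)$ be its cohomology class.

**Proposition 2.** *We have:*

*(a) The following sequence is exact:*
$$0\to L^G\to\mathrm{SNN}(G)\to A(G)\xrightarrow{\ \beta\ }H^1(G,L).$$

*(b) If $G$ is cocompact, then a wall is closed if and only if its stabilizer acts cocompactly on it. Moreover, $\mathrm{SNN}(G)$ is then infinite-dimensional if and only if there are infinitely many orbits of closed walls.*

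The group $G$ acts on the functions $\ell_W$ of one orbit by signed permutations. This action is of type 2 in the sense of Agrawal and Ostrowski when some element exchanges the two sides of $W$, and of type 1 otherwise. For finite $G$, all walls are closed and $H^1(G,L)=0$, so each orbit supports an irreducible $G$-SNN. For infinite $G$, orbits may have to be combined. For example, if $G=\mathbb Z$ acts on the line, then $\beta(a)=0$ says that the kinks in one period sum to zero.

## 3 Universality of $G$-SNNs

### 3.1 The universality theorem

We need two more definitions. The *point group* of a Euclidean group is the group of its linear parts.

Next, let $k\subset\mathbb R$ be a totally real number field with ring of integers $\mathfrak o$. Let $q$ be a quadratic form on $V=k^{m+1}$ that has signature $(m,1)$ and is definite under every other real embedding of $k$. Identify $(V\otimes_k\mathbb R,q)$ with the ambient space of $\mathbb H^m$, and for a positive integer $N$ put
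$$G_q(N)=\{\gamma\in SO(q,\mathfrak o):\gamma\,\mathbb H^m=\mathbb H^m,\ \gamma\equiv I \bmod N\}.$$
The group $G$ is *arithmetic of simplest type* if it shares a finite-index subgroup with some $G_q(1)$. It is a *congruence group of simplest type* if it also contains some $G_q(N)$.

**Theorem 3.** *We have:*

*(a) If $X=\mathbb E^m$, then $\mathrm{SNN}(G)$ is universal if and only if the point group of $G$ is finite.*

*(b) If $X=\mathbb H^2$ and $G$ is cocompact, then $\mathrm{SNN}(G)$ is universal.*

*(c) If $X=\mathbb H^m$ with $m\ge3$ and $G$ is cocompact, then $\mathrm{SNN}(G)$ is not universal. It is infinite-dimensional if and only if $G$ is arithmetic of simplest type.*

### 3.2 Hidden identities

For groups of simplest type, the closed walls are dense among all walls, and $\beta$ imposes only finitely many conditions. One might therefore expect universality. The next theorem shows what prevents it.

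**Theorem 4.** *Let $m\ge3$, and let $G$ be a cocompact congruence group of simplest type. Then:*

*(a) For every $\varepsilon>0$, there are isometries $g_1,\dots,g_r$ in distinct cosets $Gg_j$ and real numbers $c_j$ with $\sum_jc_j^2<\varepsilon$ such that*
$$f(x)=\sum_{j=1}^r c_jf(g_jx)\qquad\text{for all }f\in\mathrm{SNN}(G),\ x\in\mathbb H^m. \tag{2}$$

*(b) Let $S_\lambda$ be the orthogonal projection of $\mathrm{SNN}(G)$ to the $\lambda$-eigenspace of $-\Delta$ on $L^2(G\backslash\mathbb H^m)$. Then*
$$\sum_{\lambda\le R}\dim S_\lambda=o(R^{m/2})\qquad\text{as }R\to\infty.$$

By Weyl's law, the total number of eigenvalues up to $R$ has order $R^{m/2}$. There is thus an orthonormal eigenbasis in which a density-one set of members is orthogonal to every $G$-SNN. For each such target, the least-squares fit at any width is the zero network.

## 4 Examples

### 4.1 The helical group

Let $G$ be generated by the screw motion $(z,y)\mapsto(z+1,e^{2\pi i\alpha}y)$ of $\mathbb R\times\mathbb C$. By Thm. 3 (a), $\mathrm{SNN}(G)$ is universal exactly when $\alpha$ is rational. For irrational $\alpha$, the proof shows that no $G$-SNN approximates the distance to the axis, $|y|$, with uniform error below $1/8$ on the cylinder $0\le z\le1$, $|y|\le1$. In contrast, every crystallographic group has a finite point group and hence universal $G$-SNNs.

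### 4.2 Hyperbolic groups

Let $G$ be the fundamental group of a closed orientable hyperbolic surface of genus $h$. The orbits of closed walls are the closed geodesics, and $\dim H^1(G,L)=6h-6$. Any $6h-5$ distinct closed geodesics therefore support a nonzero $G$-SNN.

In dimension three, the Weeks manifold contains no immersed closed totally geodesic surface (Maclachlan and Reid, 2003, Sec. 5.3). Its only $G$-SNN is zero. At the other extreme, the form $-\sqrt2x_0^2+x_1^2+\dots+x_m^2$ over $\mathbb Q(\sqrt2)$ gives a group $G_q(1)$ to which Thm. 4 applies for each $m\ge3$.

## 5 Remarks

### 5.1 A second hidden layer

The obstructions above disappear with depth, by the standard device of summing a bump function over $G$.

**Proposition 5.** *For every discrete $G$, the $G$-invariant functions that agree on each bounded set with a finite ReLU network with two hidden layers are dense in the continuous $G$-invariant functions.*

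Exact invariance therefore produces a separation between one and two hidden layers that no increase in width can overcome.

### 5.2 Biases in hyperbolic space

In Eq. 1, the coefficient of $x_0$ already lets a neuron sit on any geodesic hyperplane, as the decision boundaries of Ganea et al. (2018) do. Adding a constant to the output changes none of the conclusions of Thm. 3. Adding constants *inside* the ReLU gives a different model. It contains the bumps $\operatorname{ReLU}(1+\varepsilon-\cosh d(x,p))$, which bend along spheres, and our negative hyperbolic results do not apply to it. In Euclidean space the two models coincide.

## 6 Conclusion

We determined when exactly invariant shallow ReLU networks are universal, for all discrete Euclidean groups and all cocompact hyperbolic groups. We have not treated noncocompact hyperbolic groups, and the proof of Thm. 3 (b) gives no approximation rate. It also remains to identify the closure of $\mathrm{SNN}(G)$ for groups of simplest type.

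# Supplementary Material

## A $G$-SNNs for discrete groups

*Proof of Lemma 1.* Recall that $\operatorname{ReLU}(\ell)=\frac12(\ell+|\ell|)$. On a small open ball, $f$ is therefore an element of $L$ plus a finite sum $\frac12\sum_i a_i|\ell_{W_i}|$ over distinct walls meeting the ball.

Let $W$ be any wall meeting the ball. Its coefficient, taken to be zero if $W$ is absent, equals the jump of the normal derivative of $f$ at generic points of $W$ in the ball. Two balls containing a common point of $W$ thus give the same coefficient. Since $W$ is connected, this defines a number $a(W)$, and $a$ is a kink function.

The function $f-f_a$ is locally in $L$, and hence in $L$ because $X$ is connected. The description of $a$ by jumps gives uniqueness and the transformation rule. ∎

*Proof of Prop. 2.* **(a)** By Lemma 1, a $G$-SNN has an invariant kink function, which vanishes exactly when the network lies in $L^G$. Given $a\in A(G)$, the function $f_a+c$ is invariant if and only if $f_a\circ g^{-1}-f_a=c-c\circ g^{-1}$ for all $g\in G$. Such a $c\in L$ exists exactly when $\beta(a)=0$.

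**(b)** Let $Q$ be compact with $GQ=X$, and let $H$ be the stabilizer of $W$. Suppose $W$ is closed, and let $g_1W,\dots,g_rW$ be its translates meeting $Q$. Given $x\in W$, choose $g\in G$ with $gx\in Q$. Then $gW=g_iW$ for some $i$, so $x\in Hg_i^{-1}Q$. Hence $H$ is cocompact on $W$.

Conversely, suppose $W=HQ'$ with $Q'$ compact. A translate of $W$ meeting a given compact set has the form $gW$, where $gQ'$ meets that set. There are finitely many such $g$, since $G$ acts properly.

Every orbit of walls has a member meeting $Q$. Each $a\in A(G)$ is therefore supported on finitely many orbits, and the indicators of the closed orbits form a basis of $A(G)$. Since a cocompact group is finitely generated, $H^1(G,L)$ is finite-dimensional. The last claim now follows from (a). ∎

**Lemma 6.** *If $G'$ has finite index in $G$ and $\mathrm{SNN}(G')$ is universal, then so is $\mathrm{SNN}(G)$.*

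*Proof.* Averaging $f\circ g$ over the cosets $G'g$ is a continuous operation. It fixes $G$-invariant functions and maps $\mathrm{SNN}(G')$ into $\mathrm{SNN}(G)$. ∎

## B Universality of $G$-SNNs

### B.1 Euclidean groups

We use Bieberbach's structure theorem (Ratcliffe, 2006, Sec. 5.4): a discrete Euclidean group $G$ preserves an affine subspace $E$ on which some finite-index subgroup $G'$ acts faithfully as a full lattice of translations.

*Proof of Thm. 3 (a).* Identify $\mathbb E^m$ with $\mathbb R^m$.

**Case 1: The point group is finite.** The subgroup $\Lambda$ of translations has finite index, so by Lemma 6 we may assume $G=\Lambda$. The characters of $\mathbb R^m/\Lambda$ separate points. By the Stone–Weierstrass theorem, the functions $\cos(2\pi\xi\cdot x+\theta)$ with $\xi\cdot\Lambda\subseteq\mathbb Z$ span a dense subspace of the invariant functions. Each is a uniform limit of functions $p(\xi\cdot x)$ with $p$ piecewise linear and $1$-periodic, and these are $G$-SNNs.

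**Case 2: The point group is infinite.** Use coordinates $(z,y)\in E\times E^\perp$, so that $g\in G'$ acts by $(z,y)\mapsto(z+\tau_g,R_gy)$. The closure $K$ of $\{R_g:g\in G'\}$ is an infinite compact Lie group, so its identity component $K^\circ$ is nontrivial. Fix a nonzero $y_*\in E^\perp$ orthogonal to the fixed space of $K^\circ$. That space is $K$-invariant, so it is orthogonal to $\kappa y_*$ for all $\kappa\in K$.

Let $D\subset E$ be a fundamental parallelepiped for the $\tau_g$, and normalize measures so that $D$ and $K$ have mass one. For a continuous function $f$, put
$$\bar f(t)=\int_K\int_D f(z,t\kappa y_*)\,dz\,d\kappa .$$
We claim that if $f\in\mathrm{SNN}(G)$, then $\bar f(t+1)-2\bar f(t)+\bar f(t-1)$ is independent of $t$.

Write $\ell_W(z,y)=u\cdot z+v\cdot y+b$. The second difference of ReLU at $s$ with step $h$ is $(|h|-|s|)_+$. The quantity in the claim is therefore the finite sum $\sum_Wa(W)I_t(W,D)$, where
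$$I_t(W,D)=\int_K\int_D\big(|v\cdot\kappa y_*|-|u\cdot z+t\,v\cdot\kappa y_*+b|\big)_+\,dz\,d\kappa .$$
We consider one $G'$-orbit in the support of $a$ at a time.

If $u=0$, then all walls in the orbit have the same distance from the origin, so the orbit is finite. Hence $v$ has a finite $K$-orbit and is fixed by $K^\circ$. The integrand then vanishes.

If $u\ne0$, let $H$ be the stabilizer of $W$ in $G'$, and note that $u\cdot\tau_h=0$ for $h\in H$. Invariance of Haar measure gives $I_t(g^{-1}W,D)=I_t(W,D+\tau_g)$. Summing over $g\in H\backslash G'$, the orbit contributes $a(W)I_t(W,E/\tau(H))$. For each $\kappa$, a translation of $z$ removes $t$ from this integral. This proves the claim.

It follows that every $G$-SNN satisfies
$$\bar f(2)-3\bar f(1)+3\bar f(0)-\bar f(-1)=0.$$
For the $G$-invariant target $\operatorname{dist}(\cdot,E)$, the left side equals $-2|y_*|$. Every $G$-SNN thus has uniform error at least $|y_*|/4$ on $D\times\{|y|\le2|y_*|\}$. ∎

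### B.2 The hyperbolic plane

Let $M$ be a closed hyperbolic surface and $\Phi_t$ the geodesic flow on its unit tangent bundle $T^1M$. Let $\langle\cdot,\cdot\rangle$ be the inner product for Liouville measure, normalized to project to area. Call $F$ a *flow coboundary* if there is a continuous $v$ with $\int_0^tF\circ\Phi_s\,ds=v\circ\Phi_t-v$ for all $t$. We use two known results.

- **Livšic's theorem** (Livšic, 1972). A Hölder function on $T^1M$ with zero integral over every closed orbit is a flow coboundary.
- **Exponential mixing** (Ratner, 1987; Liverani, 2004). There are $C,\eta>0$ such that $|\langle F,F'\circ\Phi_t\rangle|\le Ce^{-\eta|t|}\|F\|_{C^{1/2}}\|F'\|_{C^{1/2}}$ whenever $F'$ has mean zero. By approximation, the left side still tends to zero if $F$ is merely continuous.

*Proof of Thm. 3 (b).* By Selberg's lemma and Lemma 6, we may assume that $G$ is torsion-free and preserves orientation. Let $M=G\backslash X$, and let $\bar\mu$ be a finite signed measure on $M$ annihilating $\mathrm{SNN}(G)$. By the Hahn–Banach theorem, it suffices to show that $\bar\mu=0$.

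**Step 1: Removing the obstruction.** Let $\mathcal N$ be the space of SNNs with invariant kink function. Choose finitely many generators $s_i$ of $G$ and three linearly independent points $p_j\in X$. For $f\in\mathcal N$ we have $f\circ s_i-f\in L$. Hence $\mathrm{SNN}(G)$ is the common kernel in $\mathcal N$ of the functionals $f\mapsto f(s_ip_j)-f(p_j)$.

Lift $\bar\mu$ to a bounded fundamental domain. The lift vanishes on this common kernel, so on $\mathcal N$ it agrees with a linear combination of the measures $\delta_{s_ip_j}-\delta_{p_j}$. These measures project to zero on $M$. Subtracting the combination gives a compactly supported measure $\mu$ on $X$ that projects to $\bar\mu$ and annihilates all of $\mathcal N$, including $L$.

On the manifold of walls, define
$$\mathcal C\mu(W)=\tfrac12\int|\ell_W|\,d\mu=\int\operatorname{ReLU}(\ell_W)\,d\mu .$$
This function vanishes when $W$ misses a ball containing the support of $\mu$. It is thus compactly supported, and it is Lipschitz. Let $a$ be the indicator of the orbit of a closed wall $W$. Since $\mu$ annihilates $f_a$, we obtain
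$$\sum_{W'\in GW}\mathcal C\mu(W')=0. \tag{3}$$

**Step 2: Passing to the flow.** Let $h$ be a compactly supported $C^{1/2}$ function on walls. A *lift* of $h$ is a compactly supported $C^{1/2}$ function $\tilde h$ on $T^1X$ whose integral along each flow line is the value of $h$ at the underlying wall. The *standard lift* is $\tilde h(u)=h(W_u)b(t(u))$. Here $W_u$ is the geodesic tangent to $u$, the number $t(u)$ is the signed position of $u$ on it relative to the point nearest $o$, and $b$ is a fixed smooth bump of integral one.

Write $P\tilde h=\sum_{g\in G}\tilde h\circ g$, a function on $T^1M$. For two lifts of $h$, the function $\int_{-\infty}^0(\tilde h_1-\tilde h_2)\circ\Phi_t\,dt$ is continuous. It has compact support, since it vanishes unless both the forward and backward rays meet a fixed ball. Thus $P\tilde h_1-P\tilde h_2$ is a flow coboundary.

Let $W$ be the axis of a primitive closed geodesic. Its stabilizer is the cyclic group of translations along it, so $W$ is closed. Unfolding shows that the integral of $P\tilde h$ over the corresponding closed orbit is $\sum_{W'\in GW}h(W')$. By Eq. 3 and Livšic's theorem, $P\widetilde{\mathcal C\mu}$ is a flow coboundary.

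**Step 3: Testing against an eigenfunction.** Let $\varphi\ne0$ be a real function on $M$ with $\Delta\varphi=-\lambda\varphi$, viewed also as a function on $X$ and on $T^1M$. Define
$$D(h)=\int_{\mathbb R}\langle P\tilde h,\varphi\circ\Phi_t\rangle\,dt\quad\text{if }\lambda>0,\qquad D(h)=\langle P\tilde h,\varphi\rangle\quad\text{if }\lambda=0.$$
The integral converges by exponential mixing. Both expressions vanish when $P\tilde h$ is a flow coboundary. For $\lambda=0$ this follows from invariance of Liouville measure. For $\lambda>0$, the integral over $[-R,R]$ equals $\langle v\circ\Phi_R-v\circ\Phi_{-R},\varphi\rangle$, which tends to zero. Hence $D$ is independent of the lift, and
$$D(\mathcal C\mu)=0. \tag{4}$$
The standard lift shows that $D$ is $C^{1/2}$-continuous on functions supported in a fixed compact set.

**Step 4: Evaluating $D$ on smooth densities.** Let $\nu\in C_c^\infty(X)$ be a density annihilating $L$. Then $\mathcal C\nu$ has compact support. It is smooth because $\mathcal C\nu(gW)=\mathcal C(\nu\circ g)(W)$ for $g\in PSL_2(\mathbb R)$.

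Let $\Omega$ be the Casimir operator of $PSL_2(\mathbb R)$, normalized to act as $\Delta$ on $X$. It commutes with $\mathcal C$ and with integration along flow lines, since both maps are equivariant. It is bi-invariant on $T^1X\cong PSL_2(\mathbb R)$, so it descends to a symmetric operator on $T^1M$ that commutes with $\Phi_t$. Therefore $D(\Omega h)=-\lambda D(h)$ for smooth $h$.

Elements of $L$ satisfy $\Delta\ell=2\ell$, and the normal derivative of $\frac12|\ell_W|$ jumps by one across $W$. Thus $(\Delta-2)\frac12|\ell_W|$ is arc length on $W$, and
$$(\Omega-2)\mathcal C\nu(W)=\int_W\nu .$$
The function $\nu$, pulled back to $T^1X$, is a lift of the right side.

The mean of $\varphi$ on the circle of radius $t$ about $x$ is $s(t)\varphi(x)$, where the spherical function $s$ satisfies
$$s''+\coth(t)\,s'+\lambda s=0,\qquad s(0)=1,\quad s'(0)=0 .$$
Applying $D$ therefore gives
$$-(\lambda+2)D(\mathcal C\nu)=\kappa_\lambda\int_X\varphi\,\nu, \tag{5}$$
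where $\kappa_0=1$ and $\kappa_\lambda=2\int_0^\infty s(t)\,dt$ for $\lambda>0$.

We check that $\kappa_\lambda\neq0$ for $\lambda>0$. Since $s(t)\|\varphi\|^2=\langle\varphi,\varphi\circ\Phi_t\rangle$, we have $|s|\le1$, and mixing shows that $s$ and $s'$ decay exponentially. Integrating the differential equation and then integrating by parts,
$$\lambda\int_0^\infty s\,dt=-\int_0^\infty\coth(t)\,(s-1)'\,dt=1+\int_0^\infty\frac{1-s(t)}{\sinh^2t}\,dt\ge1 .$$

**Step 5: Conclusion.** Convolve $\mu$ with a smooth, compactly supported approximate identity on $PSL_2(\mathbb R)$. This gives smooth densities $\nu_n$ that annihilate $L$, are supported in a fixed compact set, and converge weakly to $\mu$. The functions $\mathcal C\nu_n$ have a common compact support, are uniformly Lipschitz, and converge uniformly to $\mathcal C\mu$. They therefore converge in $C^{1/2}$.

Equations 4 and 5 now give $\int\varphi\,d\bar\mu=\int\varphi\,d\mu=0$. Since the eigenfunctions span a dense subspace of $C(M)$, we conclude that $\bar\mu=0$. ∎

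### B.3 Hidden identities

In this section $m\ge3$, and $G$ is cocompact and of simplest type. Call a wall *rational* if it is $w^\perp\cap X$ for some $w\in V$. We will use the fact that a nonzero linear function on hyperbolic space is unbounded.

**Lemma 7.** *A wall is closed if and only if it is rational.*

*Proof.* Closedness is unchanged on passing to a finite-index subgroup, so assume $G=G_q(1)$.

Let $w\in\mathfrak o^{m+1}$ with $q(w)>0$. The vectors of $Gw$ are integral, and they are bounded under the other embeddings of $k$, where $q$ is definite. Those whose walls meet a given compact set are also bounded under the identity embedding. They are thus finite in number.

Conversely, let $W=w^\perp\cap X$ be closed. The subgroup fixing $w$ has index at most two in the stabilizer of $W$, so it is cocompact on $W$ by Prop. 2. It fixes no nonzero vector of $w^\perp$, as such a vector would give a bounded nonzero linear function on $W$. Its fixed space is therefore $\mathbb Rw$, and this space is defined over $k$. ∎

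Now assume $G\supseteq G_q(N)$. Choose a prime $\mathfrak p\nmid2N$ of $k$ such that the lattice $\Lambda=\mathfrak o_{\mathfrak p}^{m+1}$ has the following properties.

1. It is preserved by $G\cap SO(q,k)$.
2. It is unimodular and splits as $M_2(\mathfrak o_{\mathfrak p})\perp\Lambda_0$, where $q$ is the determinant on the first summand.

The first property holds for almost all $\mathfrak p$, because $G\cap SO(q,k)$ is a finite union of cosets of $G_q(N)$. Unimodularity also holds for almost all $\mathfrak p$. The splitting asks for two hyperbolic planes, and by Hensel's lemma it can be checked over the residue field. It always exists if $m+1\ge5$. If $m+1=4$, it exists at the infinitely many primes where the discriminant is a square.

Let $\mathbf S=\operatorname{Spin}(q)$. Its real points form a connected group, so $\mathbf S(k)$ acts on $X$. The image of $\mathbf S(k_{\mathfrak p})$ in $SO(q,k_{\mathfrak p})$ is the kernel of the spinor norm, and hence contains all squares and commutators. In particular, it contains the perfect group of maps
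$$(Y,z)\mapsto(\alpha Y\beta^\top,z),\qquad \alpha,\beta\in SL_2(k_{\mathfrak p}). \tag{6}$$

Let $K\subset\mathbf S(k_{\mathfrak p})$ be the stabilizer of $\Lambda$. Let $K'$ be the group of points of $\mathbf S$ over the finite adeles away from $\mathfrak p$ that act by integral matrices congruent to $I$ modulo $N$. Both subgroups are open. Put $\Gamma=\mathbf S(k)\cap K'$. Then $\Gamma\cap K$ acts on $X$ through $G_q(N)\subseteq G$.

We use **strong approximation** (O'Meara, 1963, Sec. 104): if a nondegenerate quadratic space over $k$ has dimension at least three and is indefinite at some real place, then the $k$-points of its spin group are dense in the finite adelic points. In particular, $\Gamma$ is dense in $\mathbf S(k_{\mathfrak p})$.

For $w\neq0$, let $\operatorname{val}_\Lambda(w)=\max\{n:w\in\mathfrak p^n\Lambda\}$.

**Lemma 8.** *Let $w\in V$ with $q(w)>0$, and let $g,h\in\Gamma$. If $\operatorname{val}_\Lambda(gw)=\operatorname{val}_\Lambda(hw)$, then $gw$ and $hw$ lie in the same $G$-orbit.*

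*Proof.* We first recall Eichler's argument that $K$ is transitive on the vectors $x$ of $V\otimes k_{\mathfrak p}$ with given valuation and given $q(x)$. After scaling, assume the valuation is zero. Let $B(x,y)=q(x+y)-q(x)-q(y)$. Let $e=E_{12}$ and $e'=-E_{21}$ in $M_2(\mathfrak o_{\mathfrak p})$; these are isotropic, with $B(e,e')=1$. Their orthogonal complement $\Lambda_1$ in $\Lambda$ is unimodular. For $u\in\Lambda_1$, the map
$$E_{e,u}(y)=y-B(u,y)e+B(e,y)u-q(u)B(e,y)e$$
is an isometry of $\Lambda$. It equals $E_{e,u/2}^2$ and therefore comes from $K$. The same holds with $e'$ in place of $e$.

By Smith normal form, a map in Eq. 6 with $\alpha,\beta\in SL_2(\mathfrak o_{\mathfrak p})$ moves $x$ into $\Lambda_1$. Choose $u\in\Lambda_1$ with $B(u,x)=-1$. Then
$$E_{e,u}(x)=x+e,\qquad E_{e',-x}(x+e)=e+q(x)e'.$$
The last vector depends only on $q(x)$, which proves transitivity.

There is thus $\kappa\in K$ with $\kappa gw=hw$, so the open set $h^{-1}Kg$ contains an element fixing $w$. The stabilizer of $w$ in $\mathbf S$ is $\operatorname{Spin}(w^\perp)$, and $w^\perp$ is indefinite of dimension $m\ge3$. Strong approximation gives $s\in\mathbf S(k)$ that fixes $w$, lies in $h^{-1}Kg$ at $\mathfrak p$, and lies in $K'$. Then $hsg^{-1}\in\Gamma\cap K$ maps $gw$ to $hw$. ∎

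Let $p=|\mathfrak o/\mathfrak p|$. The set $\mathcal T=SL_2(k_{\mathfrak p})/SL_2(\mathfrak o_{\mathfrak p})$ is one of the two color classes of vertices of the $(p+1)$-regular Bruhat–Tits tree. For $v=(\alpha,\beta)\in\mathcal T^2$, define
$$\Lambda_v=\alpha M_2(\mathfrak o_{\mathfrak p})\beta^\top\perp\Lambda_0 .$$
These lattices are distinct, since the left and right multiplier rings of the first summand determine the two vertices. Let $v_0=(I,I)$, so that $\Lambda_{v_0}=\Lambda$.

Let $U$ be the operator that sums a function on $\mathcal T$ over the vertices at distance two. On functions on $\mathcal T^2$, put
$$T=U\otimes1-1\otimes U.$$

**Lemma 9.** *We have:*

*(a) For every nonzero $w\in V\otimes k_{\mathfrak p}$ and every $\theta:\mathbb Z\to\mathbb R$, the operator $T$ annihilates $v\mapsto\theta(\operatorname{val}_{\Lambda_v}(w))$.*

*(b) The functions $T\xi$ with $\xi$ finitely supported are dense in $\ell^2(\mathcal T^2)$.*

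*Proof.* **(a)** Each row of $T$ has finite support. On a finite set of $v$, the given function is a linear combination of indicators of the conditions $w\in\mathfrak p^n\Lambda_v$. Rescaling $w$, it suffices to treat the indicator of $w\in\Lambda_v$. Using Eq. 6, it also suffices to evaluate at $v_0$.

Write $w=(Y,z)$. If $z\notin\Lambda_0$, the indicator is zero. Otherwise, the value to be computed is $n(Y)-n(Y^\top)$, where $n(Y)$ counts the vertices $\alpha$ at distance two from $I$ such that $\alpha^{-1}Y$ is integral.

The function $n$ is invariant under left and right multiplication by $SL_2(\mathfrak o_{\mathfrak p})$. By Smith normal form, $Y=\kappa Y_0\kappa'$ with $Y_0$ diagonal and $\kappa,\kappa'\in SL_2(\mathfrak o_{\mathfrak p})$. Transposing, as in Gelfand's trick, gives $n(Y)=n(Y_0)=n(Y^\top)$.

**(b)** The operator $T$ is bounded and self-adjoint, so it suffices to show that it is injective on $\ell^2$. A nonzero element of its kernel is the matrix of a Hilbert–Schmidt operator $Z$ commuting with $U$. Then $U$ preserves a nonzero finite-dimensional eigenspace of $Z^*Z$, and so has an eigenvector in $\ell^2(\mathcal T)$.

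However, $U$ is the restriction to $\mathcal T$ of $A^2-(p+1)$, where $A$ is the adjacency operator of the tree. The spectrum of $A$ is purely absolutely continuous (Kesten, 1959), so no such eigenvector exists. ∎

We now prove Thm. 4.

*Proof of Thm. 4.* **(a)** By Eq. 6 and the density of $\Gamma$, we can choose $g_v\in\Gamma$ with $g_v^{-1}\Lambda=\Lambda_v$ and $g_{v_0}=I$. The cosets $Gg_v$ are distinct. Indeed, if $g_v=\gamma g_{v'}$ on $X$ with $\gamma\in G$, then $\gamma\in G\cap SO(q,k)$ preserves $\Lambda$, and so $\Lambda_v=\Lambda_{v'}$.

Let $f\in\mathrm{SNN}(G)$ have kink function $a$, and let $W$ be any wall. We claim that $T$ annihilates $v\mapsto a(g_vW)$. If $W$ is not rational, this function is zero by Lemma 7. If $W=w^\perp\cap X$ with $w\in V$, then by Lemma 8 it depends only on $\operatorname{val}_\Lambda(g_vw)=\operatorname{val}_{\Lambda_v}(w)$, and Lemma 9 (a) applies.

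Let $\xi$ be finitely supported. By the claim, the symmetry of $T$, and Lemma 1, the SNN $\sum_v(T\xi)(v)\,f\circ g_v$ has no kinks and thus lies in $L$. It is bounded because $G$ is cocompact. Hence it is zero.

By Lemma 9 (b), we can choose $\xi$, independently of $f$, so that $c=\delta_{v_0}-T\xi$ satisfies $\|c\|_2^2<\varepsilon$. Then $f=\sum_vc(v)\,f\circ g_v$, which is Eq. 2.

**(b)** Fix $\varepsilon$ and the corresponding identity in Eq. 2. The heat semigroup on $X$ commutes with isometries. For $f\in\mathrm{SNN}(G)$ with eigencomponents $f_\lambda$, the function $e^{t\Delta}f=\sum_\lambda e^{-t\lambda}f_\lambda$ therefore satisfies Eq. 2 for all $t>0$. By uniqueness of the coefficients of a Dirichlet series, so does each $f_\lambda$.

Choose a real orthonormal eigenbasis $(\varphi_i)$ such that a subfamily $(\varphi_i)_{i\in J}$ consists of bases of the spaces $S_\lambda$. Let $p_t$ be the heat kernel of $X$, and put
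$$K_t(x,y)=\sum_{\gamma\in G}p_t(x,\gamma y)=\sum_ie^{-t\lambda_i}\varphi_i(x)\varphi_i(y).$$
Applying Eq. 2 for $i\in J$ and then adding the remaining nonnegative terms gives
$$\sum_{i\in J}e^{-t\lambda_i}\varphi_i(x)^2\le\sum_ie^{-t\lambda_i}\Big(\sum_jc_j\varphi_i(g_jx)\Big)^2=\sum_{j,l}c_jc_lK_t(g_jx,g_lx). \tag{7}$$

For $0<t\le1$, we have $p_t(o,o)\asymp t^{-m/2}$ and $p_t(x,y)\le Ct^{-m/2}e^{-d(x,y)^2/4t}$ (Davies and Mandouvalos, 1988). Orbits of $G$ grow at most exponentially, uniformly in the base points. Hence $K_t(x,y)/p_t(o,o)$ is uniformly bounded, and as $t\to0$ it tends to the number of $\gamma\in G$ with $\gamma y=x$.

The cosets $Gg_j$ are distinct, and a nontrivial isometry fixes only a null set. For almost every $x$, the limit at $(g_jx,g_lx)$ is therefore $\delta_{jl}$. Integrating Eq. 7 over a fundamental domain and using dominated convergence,
$$\limsup_{t\to0}\frac{\sum_{i\in J}e^{-t\lambda_i}}{p_t(o,o)}\le\operatorname{vol}(G\backslash X)\sum_jc_j^2<\varepsilon\operatorname{vol}(G\backslash X).$$
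Since $\varepsilon$ is arbitrary, the limit is zero. Taking $t=1/R$ gives
$$\sum_{\lambda\le R}\dim S_\lambda\le e\sum_{i\in J}e^{-\lambda_i/R}=o(R^{m/2}).\qquad∎$$

### B.4 Hyperbolic space of higher dimension

We use the following **arithmeticity theorem**: a closed hyperbolic manifold of dimension at least three that contains infinitely many immersed closed totally geodesic hypersurfaces is arithmetic of simplest type. Arithmeticity is due to Bader et al. (2021, Thm. 1.1), and in dimension three also to Margulis and Mohammadi (2022). That an arithmetic manifold containing such a hypersurface is of simplest type is a standard consequence of the classification of arithmetic lattices; see Maclachlan and Reid (2003, Secs. 9.5 and 10.2), Bader et al. (2021, Sec. 5.2), and Belolipetsky et al. (2021).

*Proof of Thm. 3 (c).* **Case 1: $G$ is not of simplest type.** Apply the arithmeticity theorem to a torsion-free, orientation-preserving subgroup of finite index. It shows that there are only finitely many orbits of closed walls. By Prop. 2, $\mathrm{SNN}(G)$ is finite-dimensional and hence not universal.

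**Case 2: $G$ is of simplest type.** The rational walls are dense among all walls, so they cannot form finitely many locally finite orbits. By Lemma 7 and Prop. 2, $\mathrm{SNN}(G)$ is infinite-dimensional.

To rule out universality, we enlarge $G$ to a congruence group. Let $G'\subseteq G\cap G_q(1)$ be normal and of finite index in $G$. By the Borel density theorem, $G'$ acts absolutely irreducibly on $V$, so it spans the full matrix algebra by Burnside's theorem. Its $\mathfrak o$-span $\mathcal O$ is thus a subring of $M_{m+1}(\mathfrak o)$ containing $N M_{m+1}(\mathfrak o)$ for some $N$.

Let $G''$ be the group of orientation-preserving isometries of $X$ that are units of $\mathcal O$. It is normalized by $G$, lies in $G_q(1)$, and contains both $G'$ and $G_q(N)$. Hence $GG''$ is a cocompact congruence group of simplest type in which $G$ has finite index. By Thm. 4 (b), $\mathrm{SNN}(GG'')$ is not universal. By Lemma 6, neither is $\mathrm{SNN}(G)$. ∎

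## C Remarks

*Proof of Prop. 5.* Let $F$ be continuous and $G$-invariant, and let $Q\subset X$ be compact. Choose a nonnegative $\chi\in C_c(X)$ with $\chi\ge1$ on $Q$, and put
$$\psi=\frac{F\chi}{\max\big(1,\sum_{g\in G}\chi\circ g\big)}.$$
Then $\psi\in C_c(X)$ and $\sum_g\psi\circ g=F$ on $Q$.

The coordinates $y=(x_1,\dots,x_m)/x_0$ identify $X$ with $\mathbb R^m$ or with its open unit ball. Convolve $\psi/x_0$ with the normalized kernel $(\varepsilon-\|y\|_1)_+$ for small $\varepsilon$, and take Riemann sums. This expresses $\psi$ as a uniform limit of linear combinations $\psi_n$ of the functions
$$x_0\,(\varepsilon-\|y-p\|_1)_+=\operatorname{ReLU}\Big(\varepsilon x_0-\sum_{i=1}^m|x_i-p_ix_0|\Big),$$
all supported in one compact subset of $X$. Each $\psi_n$ is a finite network with two hidden layers.

The sums $\sum_g\psi_n\circ g$ are $G$-invariant. On any bounded set only finitely many $g$ contribute, independently of $n$, because $G$ acts properly. These sums therefore have the required form and converge to $F$ uniformly on $Q$. ∎
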